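# Sharp Limits on Deconvolving Under-reported Counts with Spline Pogit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Brennan et al. (2021) use splines in the Pogit model to recover true event rates from under-reported counts. We study how much data this requires. Let the log odds of reporting be an increasing spline of degree $m\ge2$ on $K$ equal pieces, with small slope of order $\theta$ and second derivative bounded by $\theta$. Its covariate is uniform and independent of those driving the true rate.

We show that the worst-case efficient information about the mean true rate has exact order $\theta^{4m}K^{-2m-4}$. Given $n$ reported counts, $r$ of them validated, every estimator has worst-case squared error at least of order $(1+r+n\theta^{4m}K^{-2m-4})^{-1}$. The exponent of $K$ is always sharp. The whole bound is sharp when $m=2$, or when the prior bounds $a\le p\le b$ on the reporting rate are narrow. For cubic splines without validation, the required sample size jumps from $K^{10}\theta^{-12}$ to $K^{10}\theta^{-14}$ as $(1-a)/(1-b)$ crosses an explicit threshold $1.424\ldots$.

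## 1 Introduction

Counts of injuries, infections and accidents usually record only a fraction of the events that occurred. The Poisson-logit (Pogit) model of Winkelmann and Zimmermann (1993) describes such data in two stages. Events arise at a Poisson rate $\lambda$, and each is reported with a probability $p$ that follows a logistic regression. The data inform the product $\mu=\lambda p$, while the analyst wants $\lambda$.

Brennan et al. (2021) prove a Cramér–Rao bound for a two-parameter version of this model. They then propose splines for the predictors, supported by shape constraints, modified links and priors. They close by asking for a rigorous way to decide which kinds of information are worth acquiring.

Their bound does not cover their method. The two-parameter model has no intercepts, so it fixes the overall level of reporting. In the spline model, one can multiply $p$ by a constant and divide $\lambda$ by the same constant. The only evidence against this change is that the new log odds is not quite a spline. We measure how weak that evidence can be.

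**Contributions and roadmap.** We make three contributions, in the model of Setting 3.1. First, we find the **exact order of the worst-case information** about the true rate, for every degree $m\ge2$. Second, we prove a **finite-sample lower bound for all estimators**, with an upper bound that always matches it in the number of knots. The bounds also match in the slope for quadratic splines or narrow prior bounds. Third, we **compare types of prior knowledge**. No smooth increasing link lowers the exponent of $K$, and neither does convexity when $m\ge3$. Bounds on $p$ can lower the exponent of the slope, and for cubic splines we locate the threshold at which they do.

**Paper organization.** Section 2 reviews earlier work. Section 3 gives the main theorem, and Section 4 applies it to prior knowledge and uncertainty quantification. Section 5 treats quadratic and cubic splines, and Section 6 discusses what remains open. Proofs are in the appendices.

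## 2 Current results on the deconvolution problem

### 2.1 Identifiability

Papadopoulos and Santos Silva (2012) show that Pogit models with shared covariates need sign or exclusion restrictions. In the related ecological literature, it is well known that identifying an absolute rate through the logistic link is fragile (Ward et al., 2009; Hastie and Fithian, 2013; Knape and Korner-Nievergelt, 2015). Mottier et al. (2026) prove identifiability for a linear logit with constant intensity, and document the confounding of the intercepts by simulation. These works do not give rates for spline predictors.

### 2.2 Variance bounds and side information

For one Gaussian covariate in each process and no intercepts, Brennan et al. (2021) show that an unbiased estimator of the reporting slope $\theta_p$ has variance at least $2\theta_p^2/(n\mathbb E[\lambda])$. In practice, analysts add a prior on the aggregate reporting rate (Stoner et al., 2019) or validation data (Dvorzak and Wagner, 2016).

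Berchenko (2026) shows, for population size estimation, that a nuisance trend can absorb Taylor terms of a signal and so change the sample size exponent. His nuisance space is fixed and linear. Ours grows with $K$ and enters nonlinearly, so it absorbs terms beyond its own degree. We are not aware of an earlier minimax rate for the spline Pogit model.

### 2.3 Approximation of curves

Our lower bound borrows an idea from geometric design: a well-chosen parametrization raises the order to which polynomials approximate a curve (de Boor et al., 1987; Rababah, 1993). The Höllig–Koch conjecture predicts order $2m$ for planar curves of degree $m$. Jaklič et al. (2007) treat $m\le5$, and Kozak (2022) treats interpolation of convex data in every degree.

We claim no priority for the order $2m$. We need it for one curve, in Taylor form and with nonzero speed, and we prove that version directly by the classical technique of conformal gluing. Passing between moduli of continuity and minimax risks is also classical (Donoho and Liu, 1991).

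## 3 Characterizing the cost of $p,\lambda$ deconvolution

### 3.1 Theoretical analysis in the spline setting

Write $\sigma=\operatorname{expit}$. Let $S_K$ be the space of $C^{m-1}$ functions on $[0,1]$ that are polynomials of degree at most $m$ on each interval $I_k=[(k-1)/K,k/K]$.

**Setting 3.1 (Spline Pogit model).** Fix $m\ge2$, $0<a<b<1$ and $B\ge1$. The observations are i.i.d. The covariate $X_i$ is uniform on $[0,1]$ and independent of the other covariates $Z_i$, and
$$Y_i^*\sim\operatorname{Poi}(\Lambda\lambda_0(Z_i)),\qquad Y_i\sim\operatorname{Binom}\big(Y_i^*,\sigma(g(X_i))\big).$$
The unknown function $\lambda_0\geq 0$ satisfies $\mathbb E\lambda_0(Z)=1$ and $\mathbb E\lambda_0(Z)^2\le B$. The mean true rate is $\Lambda\in[1/b,1/a]$, and $g$ belongs to
$$\mathcal G=\{g\in S_K:\ a\le\sigma(g)\le b,\ \ \theta/2\le g'\le2\theta,\ \ |g''|\le\theta\}.$$
We observe $(X_i,Z_i,Y_i)$ for $i\le n$, and also $Y_i^*$ for $i\le r$, where $0\le r\le n$.

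This setting favours the analyst. The model is correct and the covariates are independent. The range of $p$, its direction and the approximate size of its slope are known.

Throughout, $0<\theta\le\theta_0$. Unless stated otherwise, $\theta_0$, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $m,a,b,B$.

We measure performance by the minimax risk
$$\mathcal R=\inf_{\hat\Lambda}\ \sup_{\Lambda,g,\lambda_0}\ \mathbb E(\hat\Lambda-\Lambda)^2 .$$

We also consider the efficient information for $\log\Lambda$ in one reported count, with $\lambda_0$ known. The score for $\log\Lambda$ is $Y-\mu$, and the score for $g$ in the direction $s$ is $(Y-\mu)(1-p)s$. Since $1/(1-p)=1+e^g$ and $1\in S_K$, this information is
$$\mathcal I(\Lambda,g)=\Lambda\min_{s\in S_K}\int_0^1p(1-p)^2\,(e^g-s)^2\,dx .\tag{1}$$
Thus *the information about the true rate is the error in approximating the odds of reporting by a spline.*

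We first give two preliminary results. The first says that the odds and the log odds can both be very nearly polynomial.

**Lemma 3.2.** *For every $m\ge2$ there are real polynomials $U,P$ with $\deg U\le m=\deg P$, $U(0)=0$ and $U'(0)=P(0)=1$, such that*
$$P'-U'P=c_0x^{2m-1},\qquad c_0\ne0 .$$
*In particular, $e^U=P+O(x^{2m})$.*

The second compares two log odds $u,v$ whose reporting levels differ by a factor $e^\delta$. Put
$$w=v-u-\delta,\qquad R=v'-e^wu' .\tag{2}$$
Suppose that $\sigma(v(0))=e^\delta\sigma(u(0))$. Then $e^{w(0)}=(1-\sigma(u(0)))/(1-\sigma(v(0)))$. Moreover, $\sigma(v)=e^\delta\sigma(u)+O(x^N)$ holds exactly when $R=O(x^{N-1})$; see (4) below.

We therefore say that $(u,v,\delta)$ *has contact $N$* if $R=O(x^{N-1})$. For $\rho>1$, let $N(m,\rho)$ be the largest contact among real polynomials $u,v$ of degree at most $m$, not both constant, with $0<|w(0)|\le\log\rho$.

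**Lemma 3.3.** *We have $2m\le N(m,\rho)\le3m-1$. There is $\rho_m>1$ such that $N(m,\rho)=2m$ for $1<\rho\le\rho_m$.*

We can now state the main result.

**Theorem 3.4.** *In Setting 3.1, let $\rho=(1-a)/(1-b)$ and $N=N(m,\rho)$. The following hold for all $n,K\ge1$, $0\le r\le n$ and $0<\theta\le\theta_0$.*

*(i) The worst-case information satisfies*
$$\inf_{g\in\mathcal G}\mathcal I(\Lambda,g)\asymp\frac{\theta^{4m}}{K^{2m+4}} .$$

*(ii) The minimax risk satisfies*
$$\frac{c}{1+r+n\theta^{4m}K^{-2m-4}}\ \le\ \mathcal R\ \le\ \frac{C}{1+r+n\theta^{2N}K^{-2m-4}} .\tag{3}$$
*The two sides have the same order if $\rho\le\rho_m$. The lower bound also holds when $\lambda_0$ is known, and for any joint law of the covariates with $X\in[0,1]$.*

To interpret the theorem, fix $\theta$ and take $r=0$. For every degree $m\ge2$ and all $a,b$,
$$\mathcal R\asymp\min\{1,\ K^{2m+4}/n\},$$
with constants now depending on $\theta$. Uniformly consistent deconvolution is therefore possible if and only if $K=o(n^{1/(2m+4)})$. For cubic splines, the sample size must grow as the tenth power of the number of pieces.

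### 3.2 Where the exponents come from

Ordinary spline approximation has error $O(K^{-m-1})$, so (1) suggests the exponent $2m+2$. The true exponent is larger because $g$ has one free parameter at each knot. We use that parameter to cancel the leading error on the next piece. Starting this construction from the polynomial of Lemma 3.2 gives the factor $\theta^{2m}$.

The difference affects the choice of knots. The usual choice for fitting a function with $m+1$ derivatives is $K\asymp n^{1/(2m+3)}$. With the exponent $2m+2$, this choice would allow consistent deconvolution. Theorem 3.4 shows that its minimax risk stays bounded away from zero.

## 4 The value of prior knowledge

### 4.1 Model specifications

**Constraints on $\lambda$.** The lower bound holds when $\lambda$ is known up to scale. Monotonicity or convexity constraints on $\lambda$ therefore cannot improve it.

**Link functions and constraints on $p$.** Monotonicity and bounds on $p$ are already part of $\mathcal G$. The next result covers the modified link $a+(b-a)\sigma$ and the convexity constraints of Brennan et al. (2021).

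**Proposition 4.1.** *In Setting 3.1 with $r=0$, replace $\sigma$ by any smooth inverse link $\ell$ with $\ell'>0$ whose range contains $(a,b)$. If $m\ge3$, one may also require $p$ to be convex, or require it to be concave. Then $\mathcal R\ge c$ whenever $n\le c(K/\theta)^{2m+4}$. Here $c$ and $\theta_0$ may depend on $\ell$.*

**Validation data.** Whenever $N=2m$, (3) gives an exchange rate between the two kinds of data. In minimax risk, one validated count is worth on the order of $K^{2m+4}\theta^{-4m}$ reported counts. Within Setting 3.1, this gives a quantitative answer to the question of which information to acquire.

### 4.2 Uncertainty quantification

**Corollary 4.2.** *Suppose that a confidence interval for $\Lambda$ has coverage at least $90\%$ throughout Setting 3.1. At some parameter value, with probability at least $1/2$, its length is at least*
$$c\,(1+r+n\theta^{4m}K^{-2m-4})^{-1/2}.$$

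This applies in particular to sandwich intervals, with or without a penalty on the coefficients.

## 5 Case studies: quadratic and cubic splines

Brennan et al. (2021) model reporting by a quadratic spline in their diabetes study, and cubic splines are the common default. For these two degrees we can compute $N(m,\rho)$. Put
$$J(\kappa)=\frac{27\kappa^2(\kappa-1)^2}{4(\kappa^2-\kappa+1)^3},\qquad t_*=51+9\sqrt{35}.$$
The function $J$ increases from $0$ to $1$ on $[1,2]$. Define $\rho_*=1.424\ldots$ as the solution in that interval of
$$J(\rho_*)=1-\frac{675(t_*+2)^2}{2(2t_*+3)^3}=0.597\ldots$$

**Theorem 5.1.** *In Setting 3.1, let $\rho=(1-a)/(1-b)$ and $\theta\le\theta_0$.*

1. *If $m=2$, then $\mathcal R\asymp(1+r+n\theta^8K^{-8})^{-1}$.*
2. *If $m=3$ and $\rho<\rho_*$, then $\mathcal R\asymp(1+r+n\theta^{12}K^{-10})^{-1}$.*
3. *If $m=3$, $\rho>\rho_*$ and $r=0$, then $\mathcal R\le CK^{10}/(n\theta^{14})$, and $\mathcal R\ge c$ whenever $n\le cK^{10}\theta^{-14}$.*

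For example, bounds with $b\le1/4$ fall under part 2, while the bounds $0.2\le p\le0.8$ fall under part 3. Part 3 also shows that some restriction on $\rho$ is needed for the lower bound in (3) to be sharp in $\theta$.

## 6 Discussion

In Setting 3.1, adding knots has a precise polynomial cost for recovering the true rate. Changing the link does not reduce its exponent, whereas validation data bypass the cost.

The analysis is incomplete in one respect. For $m\ge4$ and wide bounds on $p$, we place the finite-sample exponent of $1/\theta$ only between $4m$ and $6m-2$. The order of the information and the exponent of $K$ are exact in that case too.

Our results are worst-case statements for equally spaced knots, and their constants are not explicit. The estimator used for the upper bound solves a nonconvex problem, and we make no claim about its computation.

## Appendix A. Proof of Lemma 3.2

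We construct the entire function $Pe^{-U}$ geometrically.

**Gluing.** Let
$$\chi(t)=\operatorname{sgn}(t)\{\log(1+t^{2m})\}^{1/(2m)}.$$
This is an odd, increasing, real-analytic diffeomorphism of $\mathbb R$, with $\chi(t)=t(1+O(t^{2m}))$. For $t>0$,
$$\tau(t):=\frac{t\chi'(t)}{\chi(t)}=\frac{t^{2m}}{(1+t^{2m})\log(1+t^{2m})}\in(0,1),$$
and $\tau(t)\to0$ as $t\to\infty$.

Glue the half-planes $\{\operatorname{Im}\xi\ge0\}$ and $\{\operatorname{Im}\eta\le0\}$ along their boundaries by $\eta=\chi(\xi)$. Since $\chi$ extends conformally near each real point, the result is a simply connected, noncompact Riemann surface. Both $\xi$ and $\eta$ extend across the seam as local coordinates.

Define $\Phi=1+\xi^{2m}$ on the first half-plane and $\Phi=\exp(\eta^{2m})$ on the second. The definitions agree on the seam, so $\Phi$ is holomorphic. It has exactly $m$ zeros, all simple, and $\Phi-1$ vanishes to order exactly $2m$ at the origin. By uniformization, the surface has a global coordinate $x$ that vanishes at the origin and ranges over a disc or the plane.

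**Growth.** Let $\Omega_t$ be the union of the half-discs $|\xi|<t$ and $|\eta|<\chi(t)$. On this set, $|\Phi|\le\exp(\chi(t)^{2m})$.

Map $\Omega_t\setminus\overline{\Omega}_1$ conformally onto an annulus $1<|\zeta|<e^M$. In the metric $|d\zeta/\zeta|$, the ring has area $2\pi M$, and each $\partial\Omega_s$ with $1<s<t$ has length at least $2\pi$. Let $A_1(s)$ and $A_2(s)$ be the integrals of the squared density of this metric along the two semicircles of $\partial\Omega_s$, in the coordinates $\xi$ and $\eta$. By Cauchy–Schwarz,
$$4\pi^2\le\pi\big(s+\chi/\chi'\big)\big(A_1+\chi'A_2\big).$$
The last factor integrates over $s$ to the area. Hence
$$M\ge\int_1^t\frac{2}{1+\tau(s)}\,\frac{\chi'(s)}{\chi(s)}\,ds=(2-o(1))\log\chi(t).$$

Teichmüller's theorem states that a ring separating $\{0,x_1\}$ from $\{x_2,\infty\}$ satisfies $e^M\le16(1+|x_2/x_1|)$ (Ahlfors, 1973, Chapter 4). So $\Omega_t$ contains the disc $|x|<\chi(t)^{2-o(1)}$. The surface is therefore the plane, and $\Phi$ is entire of order at most $m$.

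Hadamard's theorem gives $\Phi=Pe^{-U}$ with $\deg P=m$, $\deg U\le m$, $P(0)=1$ and $U(0)=0$. The polynomial $P'-U'P=e^U\Phi'$ has degree at most $2m-1$ and vanishes to exactly that order. It thus equals $c_0x^{2m-1}$ with $c_0\neq0$.

**Reality.** The maps $\xi\mapsto-\bar\xi$ and $\eta\mapsto-\bar\eta$ define an anticonformal involution that fixes the origin and conjugates $\Phi$. After a rotation of $x$, this involution is $x\mapsto\bar x$. Then $P$ and $U$ are real.

Choose the sign of $x$ so that $\operatorname{Im}x>0$ corresponds to the points where $\xi$ or $\eta$ has positive real part. Near the origin,
$$\xi=-ik\,(x+a_2x^2+\cdots),\qquad k>0,\quad a_2\in\mathbb R .$$
Comparing $\Phi=1+\xi^{2m}$ with $\Phi'=c_0x^{2m-1}e^{-U}$ gives $U'(0)=-(2m+1)a_2$.

**Nonzero speed.** On $\operatorname{Im}x>0$, let $A$ equal $\arg\xi\in[0,\pi/2)$ on one side of the seam and $\arg\eta\in(-\pi/2,0]$ on the other. Near a seam point $t>0$, we have $\arg\eta=(\tau(t)+o(1))\arg\xi$ with $\tau(t)<1$. So $A=\max(\arg\xi,\arg\eta)$ there. It follows that $A$ is subharmonic and not harmonic.

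The function $H=\arg x-\pi/2-A$ is bounded and superharmonic, and it tends to zero at every real point. The Phragmén–Lindelöf and strong minimum principles give $H>0$. Near the origin, $H=-a_2\operatorname{Im}x+O(|x|^2)$, so Hopf's boundary lemma gives $a_2<0$. Hence $U'(0)>0$, and rescaling $x$ makes $U'(0)=1$. ∎

## Appendix B. Proof of Lemma 3.3

With $w$ and $R$ as in (2), define
$$E=\frac1{\sigma(u)}-\frac{e^\delta}{\sigma(v)},\qquad W=u'v''-u''v'-u'v'(v'-u').$$
Direct calculation gives
$$E=1-e^\delta+e^{-u}(1-e^{-w}),\qquad E'=e^{\delta-v}R,\qquad v'R'-v''R=e^wW .\tag{4}$$

**Lower bound.** Let $u_0=\operatorname{logit}((a+b)/2)$, and write
$$T_\delta(y)=\operatorname{logit}(e^\delta\sigma(y))=y+\delta F_\delta(y).$$
The function $F_\delta(y)$ is jointly analytic near $(\delta,y)=(0,u_0)$, and $F_0(y)=1+e^y$. We claim that for small $|\delta|$ there are polynomials $U_\delta$ of degree at most $m$, continuous in $\delta$, with
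$$U_\delta(0)=u_0,\qquad U_\delta'(0)=1,\qquad(F_\delta\circ U_\delta)^{(j)}(0)=0\quad(m<j<2m).\tag{5}$$

These are $m-1$ equations in $m-1$ free coefficients. At $\delta=0$ they are solved by $u_0+U$, with $U$ from Lemma 3.2. By the implicit function theorem, it suffices to show that the Jacobian there is nonsingular.

An element of its kernel is a polynomial $V=O(x^2)$ of degree at most $m$ such that $Ve^U=S+O(x^{2m})$, where $\deg S\le m$. Then $VP=S+c_1x^{2m}$ for some $c_1$. By Lemma 3.2,
$$(c_0V+c_1xU')P=c_0S+c_1xP' .$$
The right side has degree at most $m=\deg P$, so $c_0V+c_1xU'$ is constant. Its derivative at zero is $c_1$. Hence $c_1=0$ and $V=0$, which proves (5).

For small $\delta\ne0$, take $u=U_\delta$ and let $v$ be the Taylor polynomial of degree $m$ of $T_\delta\circ U_\delta$. This triple has contact $2m$, and $w(0)$ is nonzero and tends to zero with $\delta$. Thus $N(m,\rho)\ge2m$.

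**Upper bound.** The polynomial $W$ has degree at most $3m-3$, so by (4), contact $3m$ forces $W\equiv0$. If $u'$, $v'$ and $v'-u'$ were all nonzero, their product would have larger degree than $u'v''-u''v'$. So one of them vanishes identically.

In the three cases, $R$ equals $v'$, $-e^wu'$ or $(1-e^{w(0)})u'$, respectively. In each case, $R=O(x^m)$ forces both $u$ and $v$ to be constant. Thus $N(m,\rho)\le3m-1$.

**Narrow bounds.** Write $w=\omega P$ with $P=1+\sum_{i=1}^mP_ix^i$, and write $u=u(0)+\sum_{i=1}^mu_ix^i$. Then
$$\frac R\omega=P'-\frac{e^{\omega P}-1}{\omega}\,u'=\sum_{j\ge1}d_jx^{j-1}.$$
Each $d_j$ is continuous in $\omega$ and the coefficients, including at $\omega=0$. It is homogeneous of degree $j$ when $u_i$ and $P_i$ have weight $i$. Put $\nu=\max_{1\le i\le m}\max(|u_i|,|P_i|)^{1/i}$.

At $\omega=0$, the series is the polynomial $P'-Pu'$, of degree less than $2m$. It vanishes identically only if $P=e^{u-u(0)}$, which forces $\nu=0$. So $d_1,\dots,d_{2m}$ have no common zero on the compact set $\{\nu=1\}$. The same is then true for small $|\omega|$, which gives $\rho_m$. ∎

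We record a consequence for later use. For $N=N(m,\rho)$, the functions $d_1,\dots,d_N$ have no common zero with $\nu=1$ and $|\omega|\le\log\rho$. By compactness and homogeneity, there are $c,\epsilon_0>0$ such that
$$\max_{j<N}|R^{(j)}(0)|\ge c\,|w(0)|\min(1,|u'(0)|)^N\quad\text{whenever }|w(0)|\le\log\rho+\epsilon_0 .\tag{6}$$

## Appendix C. Proof of the estimation error lower bounds

**Lemma C.1.** *Let $F$ be smooth near $u_0$, with $F''(u_0)\ne0$. Let $U$ be a polynomial of degree at most $m$ with $U(0)=u_0$ and $U'(0)=1$. Suppose that $(F\circ U)^{(j)}(0)=0$ for $m<j<N$, where $N\ge m+2$. For small $\theta$ and every $K$, there are $u,s\in S_K$ such that, for $0\le j\le m$,*
$$\|(u-U(\theta\,\cdot))^{(j)}\|_\infty\le C\theta^{j+1},\qquad\|(F\circ u-s)^{(j)}\|_\infty\le C\theta^NK^{j-m-2}.$$
*The constants are locally uniform in $U$ and in $F\in C^N$.*

*Proof.* We work on $[0,\theta]$ with mesh $H=\theta/K$. Put
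$$\tilde u(t)=U(t)+\sum_{k=1}^{K-1}\alpha_k\frac{(t-kH)_+^m}{m!},\qquad f=F\circ\tilde u .$$
On each piece, $f^{(m+1)}$ is an affine function of $\tilde u^{(m)}$ with coefficient $(m+1)F''(\tilde u)\tilde u'$. As long as this coefficient is bounded away from zero, we can choose $\alpha_k$ recursively so that $f^{(m+1)}(kH+)=0$. This choice satisfies $|\alpha_k|\le C|f^{(m+1)}(kH-)|$.

Let $M=C_0\theta^{N-m-2}$ bound $|(F\circ U)^{(m+2)}|$ on $[0,\theta]$. We show by induction that $|f^{(m+2)}|\le2M$ on every piece. This is clear on the first piece. If it holds on the first $k$ pieces, then $|f^{(m+1)}|\le2MH$ there, and $|\alpha_j|\le CMH$ for $j\le k$. Hence $\|\tilde u-U\|_{C^m}\le CM\theta$ on each of the first $k+1$ pieces.

For small $\theta$, this keeps the coefficient above away from zero. Also, $f^{(m+2)}$ is a smooth function of $\tilde u,\dots,\tilde u^{(m)}$, so $|f^{(m+2)}|\le M+CM\theta\le2M$. This completes the induction. (When $N=m+2$, local uniformity in $F$ follows by taking $C_0$ large.)

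Subtract from $f$ a spline that removes the jumps of $f^{(m)}$. The difference has a Lipschitz $m$th derivative, with constant $2MH$. Any function whose $m$th derivative is $L$-Lipschitz has a spline approximant with error at most $CLH^{m+1-j}$ in the $j$th derivative, for all $j\le m$ (de Boor and Fix, 1973). Applying this and substituting $t=\theta x$ proves the lemma. ∎

**Lower bound in Theorem 3.4(ii).** Put $\Delta=\theta^{2m}K^{-m-2}$. Apply Lemma C.1 to $F_\delta$ and $U_\delta$ from (5), with $N=2m$, and set $v=u+\delta s$. Then
$$\|v-T_\delta\circ u\|_\infty\le C|\delta|\Delta .$$
Both $u$ and $v$ have values $u_0+O(|\delta|+\theta)$, first derivatives $\theta(1+O(|\delta|+\theta))$, and second derivatives $O(\theta^2)$. So both lie in $\mathcal G$ when $\delta$ and $\theta$ are small.

Consider the parameters $(\Lambda_1,u)$ and $(\Lambda_2,v)$, where $\Lambda_1=1/\sigma(u_0)$ and $\Lambda_2=e^{-\delta}\Lambda_1$, with the same $\lambda_0$. Given the covariates, $Y_i$ and $Y_i^*-Y_i$ are independent Poisson variables. Between the two parameters, their log means differ by at most $C|\delta|\Delta$ and $C|\delta|$, respectively.

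The Kullback–Leibler divergence between $\operatorname{Poi}(\mu)$ and $\operatorname{Poi}(\mu e^t)$ is $\mu(e^t-1-t)$, which is at most $\mu t^2$ for $|t|\le1$. The divergence between the two data laws is therefore at most $C\delta^2(n\Delta^2+r)$, whatever the covariate law.

Take $\delta=c_1(1+r+n\Delta^2)^{-1/2}$ with $c_1$ small. By Pinsker's inequality, the total variation distance is at most $1/4$. Le Cam's two-point bound then gives $\mathcal R\ge c(\Lambda_1-\Lambda_2)^2\ge c'\delta^2$. ∎

**Upper bound in Theorem 3.4(i).** Apply Lemma C.1 to $F_0=1+\exp$ and $U_0$, and use (1). ∎

**Proof of Corollary 4.2.** Under the first parameter above, the interval contains both $\Lambda_1$ and $\Lambda_2$ with probability at least $1-0.1-(0.1+0.25)>1/2$. ∎

**Proof of Proposition 4.1.** Fix a small $\delta>0$ and put $T=\ell^{-1}(e^\delta\ell)$. Choose an open interval on which $\ell$ and $e^\delta\ell$ lie in $(a,b)$ and $3/4<T'<3/2$.

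Suppose that $T''(u_0)\ne0$ at some point $u_0$ of this interval. Set $U(0)=u_0$ and $U'(0)=1$. If $m\ge3$, choose $U''(0)$ so that $(\ell\circ U)''(0)=\pm1$, with the required sign. Choose $U^{(m)}(0)$ last, so that $(T\circ U)^{(m+1)}(0)=0$.

Lemma C.1 with $F=T$ and $N=m+2$ gives $u$ and $v=s$ in $\mathcal G$ with
$$\|\ell(v)-e^\delta\ell(u)\|_\infty\le C(\theta/K)^{m+2}.$$
When $m\ge3$, the second derivatives of $\ell(u)$ and $e^{-\delta}\ell(v)$ are $\pm\theta^2+O(\theta^3)$, so the shape constraint holds. The two-point argument with $\Lambda_1=1/\ell(u_0)$ and $\Lambda_2=e^{-\delta}\Lambda_1$ finishes this case.

Otherwise $T$ is affine on the interval. Choose $U$ as above, omitting the last step. Then $u=U(\theta\,\cdot)$ and $v=T\circ u$ give identical data laws. ∎

## Appendix D. Completion of the proof of Theorem 3.4

We need an inverse inequality and a stability estimate.

**Lemma D.1.** *Let $u,v$ be polynomials of degree at most $m$ with $\theta/4\le u',v'\le4\theta$ on an interval $I$ of length $h$, where $\theta,h\le1$. For any $\delta$, and for $f=E$ or $f=R$,*
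$$\sup_I|f^{(j)}|\le C_{m,j}\,h^{-j-1}\int_I|f| .$$

*Proof.* By rescaling, assume that $I=[0,1]$. The polynomials $\phi=v'/\theta$, $\tilde v=v-v(0)$ and $\tilde w=w-w(0)$ lie in a fixed compact set, on which $\phi\ge1/4$. By (4), $R$ has the form
$$\mathcal L(c_0,S)=\phi\Big(c_0+\int_0^xe^{\tilde w}\phi^{-2}S\Big),\qquad\deg S\le3m-3 .$$
Likewise, $E$ has the form $c_1+\int_0^xe^{-\tilde v}\mathcal L(c_0,S)$, for another pair $(c_0,S)$.

Both expressions are injective linear maps on a fixed finite-dimensional space. They depend continuously on $(\phi,\tilde v,\tilde w)$ in every $C^j$ norm. By compactness, the $C^j$ and $L^1$ norms are uniformly equivalent on their ranges. ∎

Write $[f]_k$ for the jump of $f$ at $k/K$. For piecewise smooth $f$, define the norm
$$Q(f)=K^{m+1}\|f\|_1+\max_{0\le l<K}\Big|\sum_{k=1}^l[f^{(m+1)}]_k\Big| .$$

**Lemma D.2.** *Let $\rho>1$, $L\geq 1$, $N=N(m,\rho)$ and $\theta\le1$. Suppose that $u,v\in S_K$ and $\Lambda_1,\Lambda_2>0$ satisfy*
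$$|u|,|v|,|\log\Lambda_i|\le L,\qquad\frac\theta3\le u',v'\le3\theta,\qquad|u''|\le\theta,\qquad\frac1\rho\le\frac{1-\sigma(u(0))}{1-\sigma(v(0))}\le\rho .$$
*Put $\delta=\log(\Lambda_1/\Lambda_2)$ and $D=\Lambda_2\sigma(v)-\Lambda_1\sigma(u)$. Then, with constants depending only on $m,L,\rho$,*
$$c\,|\delta|\,\theta^N\le Q(D)\le CK^{m+2}\|D\|_1 .$$

*Proof.* Write $h=1/K$, $Q=Q(D)$ and $\varepsilon_k=h^{-1}\int_{I_k}|D|$. Then $h^{-m}\sum_k\varepsilon_k\le Q$.

*Step 1: derivatives.* By Markov's inequality, $|u^{(j)}|,|v^{(j)}|\le Ch^{1-j}$ on each piece, for $j\ge1$. The same bound holds for any fixed smooth function of $(u,v)$.

We have $E=D/(\Lambda_2\sigma(u)\sigma(v))$ and $R=e^{v-\delta}E'$. Put $\Psi=e^{v-\delta}/(\Lambda_2\sigma(u)\sigma(v))$. Lemma D.1 and Leibniz's rule give, on $I_k$,
$$|D^{(j)}|\le Ch^{-j}\varepsilon_k,\qquad|R^{(j)}|\le Ch^{-j-1}\varepsilon_k,\qquad|R^{(m)}-\Psi D^{(m+1)}|\le Ch^{-m}\varepsilon_k .\tag{7}$$
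The first bound proves the upper bound on $Q$. Since $m\ge2$, we also get $|D|,|E|,|R|,|R'|\le CQ$.

For the lower bound, we may assume that $\delta\ne0$ and $Q\le\epsilon|\delta|\theta^N$, where $\epsilon$ is a small constant. Put $q=e^w-1$. The first identity in (4) gives $|q|\asymp|w|\asymp|\delta|$. Since $w'=qu'+R$, we also have $|q'|\le C|\delta|\theta$.

*Step 2: jumps.* Let $\alpha_k=[u^{(m)}]_k$ and $\gamma_k=[w^{(m)}]_k$. Differentiating $R=w'-qu'$ gives, at the $k$th knot,
$$[R^{(m-1)}]_k=\gamma_k-q\alpha_k,\qquad[R^{(m)}]_k=-e^w(u'\gamma_k+mw'\alpha_k).\tag{8}$$
Eliminating $\gamma_k$ yields
$$G\alpha_k=-e^{-w}[R^{(m)}]_k-u'[R^{(m-1)}]_k,\qquad G=(m+1)qu'+mR .$$
The function $G$ is continuous, with $|G|\asymp|\delta|\theta$ and $|G'|\le C|\delta|\theta$. Hence $e^{-w}\Psi/G$ has supremum and total variation at most $C/(|\delta|\theta)$.

By (7), $\alpha_k$ equals $-(e^{-w}\Psi/G)[D^{(m+1)}]_k$ up to errors whose absolute values sum to at most $CQ/(|\delta|\theta)$. Summation by parts gives the first of the bounds
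$$\max_l\Big|\sum_{k\le l}\alpha_k\Big|\le\frac{CQ}{|\delta|\theta},\qquad\max_l\Big|\sum_{k\le l}(\gamma_k-q(0)\alpha_k)\Big|\le CQ .\tag{9}$$
The second follows from (7), (8) and another summation by parts, because $q-q(0)$ has supremum and variation $O(|\delta|\theta)$.

*Step 3: removing the knots.* Let $\bar u$ and $\bar w$ be the polynomials that agree with $u$ and $w$ on $I_1$. Put $A=\bar u-u$ and $\Gamma=\bar w-w$. Their $m$th derivatives are, up to sign, the partial sums of $\alpha_k$ and $\gamma_k$. So (9) gives
$$\|A\|_{C^1}\le\frac{CQ}{|\delta|\theta},\qquad\|\Gamma-q(0)A\|_{C^1}\le CQ,\qquad\|\Gamma\|_{C^1}\le\frac{CQ}\theta .$$
For small $\epsilon$, the derivatives of $\bar u$ and of $\bar v=\bar u+\bar w+\delta$ lie in $[\theta/4,4\theta]$. The function (2) for this pair is
$$\bar R=R+(\Gamma'-q(0)A')-(q-q(0))A'-e^w(e^\Gamma-1)\bar u' .$$
Each term is $O(Q)$ on $[0,1]$. Lemma D.1 on $[0,1]$ therefore gives $\max_{j<N}|\bar R^{(j)}(0)|\le CQ$.

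Finally,
$$e^w=\frac{1-\sigma(u)}{1-\sigma(v)}\cdot\frac{\Lambda_2\sigma(v)}{\Lambda_1\sigma(u)},$$
so $|w(0)|\le\log\rho+CQ$. For small $\epsilon$, (6) applies to $(\bar u,\bar v,\delta)$ and gives $|\delta|\theta^N\le CQ$. ∎

**Lower bound in Theorem 3.4(i).** Fix $g\in\mathcal G$ and $s\in S_K$. For small $\delta$, Lemma D.2 applies with $\rho=\rho_m$ to
$$u=g,\qquad v=g+\delta(1+s),\qquad\Lambda_1=\Lambda,\qquad\Lambda_2=e^{-\delta}\Lambda .$$
As $\delta\to0$, $D/\delta$ converges uniformly to $\Lambda p(1-p)(s-e^g)$. Hence $\|s-e^g\|_1\ge c\theta^{2m}K^{-m-2}$. The claim follows from (1) and Cauchy–Schwarz. ∎

**Upper bound in Theorem 3.4(ii).** A constant estimator has risk at most $C$. If $r\ge1$, the mean of the validated counts has risk at most $C/r$. It remains to find an estimator with risk at most $CK^{2m+4}/(n\theta^{2N})$.

Let $\Pi$ be the $L^2$ projection onto discontinuous piecewise polynomials of degree at most $3m^2$ on the $K$ pieces. Let $(\varphi_j)$ be an orthonormal basis of its range, and define
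$$\hat\mu=\sum_j\Big(\frac1n\sum_iY_i\varphi_j(X_i)\Big)\varphi_j .$$
This is unbiased for $\Pi\bar\mu$, where $\bar\mu(x)=\mathbb E[Y\mid X=x]=\Lambda\sigma(g(x))$. Let $(\hat\Lambda,\hat g)$ be a measurable minimizer of $Q(\hat\mu-\Pi(\Lambda\sigma(g)))$ over the compact set $[1/b,1/a]\times\mathcal G$.

*Projection error.* Let $D$ and $\delta$ correspond to any two admissible parameters. Write
$$D=(\Lambda_2-\Lambda_1)\sigma(v)+\Lambda_1(v-u)\int_0^1\sigma'(u+t(v-u))\,dt .$$
We have $|v-u|\le C(|\delta|+|D|)$ pointwise. Since $v-u$ is a polynomial on $I_k$, its supremum there is at most $C(|\delta|+\varepsilon_k)$.

Expand $\sigma(v)$ and the integral to total degree $N$ in $(u,v)$, about their values at the left end of $I_k$. This approximates $D$ by a polynomial in $x$ of degree at most $m(N+1)\le3m^2$. After rescaling $I_k$ to unit length, the increments of $u$ and $v$ have $C^{m+1}$ norm $O(\theta h)$. So the remainder, and hence also $D-\Pi D$, has rescaled $C^{m+1}$ norm at most $C(\theta h)^{N+1}(|\delta|+\varepsilon_k)$.

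Summing over the pieces, and using $N\ge m+2$ and Lemma D.2, we get
$$Q(D-\Pi D)\le CK^{m+2}(\theta h)^{N+1}(|\delta|+\|D\|_1)\le C\theta\,Q(D).$$
For small $\theta_0$, this gives $Q(D)\le2Q(\Pi D)$. Lemma D.2 and the triangle inequality now yield
$$\theta^N|\hat\Lambda-\Lambda|\le C\,Q(\hat\mu-\Pi\bar\mu).\tag{10}$$

*Sampling error.* Since $\mathbb E[Y^2\mid X]\le C$, we have $\mathbb E\|\hat\mu-\Pi\bar\mu\|_2^2\le CK/n$. The first term of $Q(\hat\mu-\Pi\bar\mu)$ therefore has second moment at most $CK^{2m+3}/n$.

For $f$ in the range of $\Pi$, the values of $f^{(m+1)}$ at the two ends of $I_k$ equal $\int_{I_k}f\psi_\pm$. Here $\psi_\pm$ are fixed functions in that range, bounded by $CK^{m+2}$. The second term of $Q(\hat\mu-\Pi\bar\mu)$ is thus at most
$$3\max_\pm\sup_t\Big|\frac1n\sum_iY_i\psi_\pm(X_i)1\{X_i\le t\}-\mathbb E\big[Y\psi_\pm(X)1\{X\le t\}\big]\Big| .$$
Symmetrize with random signs, condition on the data, and order the points by $X_i$. Doob's $L^2$ inequality then bounds the second moment by $C\max_\pm\mathbb E[Y^2\psi_\pm(X)^2]/n\le CK^{2m+4}/n$. Together with (10), this proves the claim. ∎

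## Appendix E. Proof of Theorem 5.1

Let $m\le3$, and suppose that $(u,v,\delta)$ has contact $2m+1$, with $u,v$ not both constant. Put $\kappa=e^{w(0)}\ne1$.

**The case $u'(0)=0$.** If $u'\equiv0$, then $v'=R\equiv0$, which is excluded. So $u'$ vanishes to some exact order $j$, with $1\le j\le m-1$. The same is true of $w'=(e^w-1)u'+R$. Therefore
$$v'-\kappa u'=(e^w-\kappa)u'+R$$
vanishes to exact order $2j+1\ge3$. This is impossible for a polynomial of degree at most two.

**Normal form.** Now let $u'(0)=k\ne0$, so that $v'(0)=\kappa k$. By (4), contact $N$ is equivalent to $W=O(x^{N-2})$. Since $W(0)=0$, the Wronskian of $u'$ and $v'$ is nonzero at the origin. Their span therefore has a basis
$$\phi=1+\alpha x+\beta x^2,\qquad\psi=x+\gamma x^2 .$$
Write
$$u'=k(\phi+e_1\psi),\qquad v'=k\kappa(\phi+e_2\psi),\qquad v'-u'=k(\kappa-1)(\phi+e_3\psi).$$
The $e_i$ are distinct, and $\kappa=(e_1-e_3)/(e_2-e_3)$. After adding a multiple of $\psi$ to $\phi$, we may assume that $e_1+e_2+e_3=0$.

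The condition $W(0)=0$ says that $k=e_3-e_2$. Then $W$ is a nonzero multiple of
$$\phi^3+A_2\phi\psi^2+A_3\psi^3-\big(1+2\gamma x+(\alpha\gamma-\beta)x^2\big),\tag{11}$$
where $A_2=\sum_{i<j}e_ie_j<0$ and $A_3=e_1e_2e_3$. The identities
$$-4A_2^3-27A_3^2=\prod_{i<j}(e_i-e_j)^2,\qquad-6A_2=\sum_{i<j}(e_i-e_j)^2$$
give
$$J(\kappa)=1+\frac{27A_3^2}{4A_2^3}.\tag{12}$$

Put $\alpha=2z$. Setting the coefficients of $x$, $x^2$ and $x^3$ in (11) to zero gives, in turn,
$$\gamma=3z,\qquad A_2=-4\beta-6z^2,\qquad A_3=20z(\beta+2z^2).\tag{13}$$
Given (13), the coefficients of $x^4$ and $x^5$ are
$$-(\beta^2-102\beta z^2-234z^4)\qquad\text{and}\qquad-18z(\beta^2-24\beta z^2-54z^4).\tag{14}$$

**Quadratics.** Here $\beta=\gamma=0$. Contact $5$ requires the first two equations in (13), which force $A_2=0$. This contradicts $A_2<0$, so $N(2,\rho)=4$ for all $\rho$.

**Cubics.** Contact $7$ requires (13) and the vanishing of the first expression in (14). If $z=0$, then $\beta=A_2=0$, which is impossible. So $\beta/z^2=51\pm9\sqrt{35}$, and the condition $A_2<0$ selects $\beta/z^2=t_*$. The second expression in (14) is then nonzero, so contact $8$ never occurs.

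By (12) and (13), contact $7$ forces $J(\kappa)=J(\rho_*)$. Since $J(1/\kappa)=J(\kappa)$ and $J$ is increasing on $[1,2]$, we get $N(3,\rho)=6$ for $\rho<\rho_*$. We also have $N(3,\rho)\le7$ for all $\rho$. Theorem 3.4 now gives parts 1 and 2, and the upper bound in part 3.

**The lower bound in part 3.** Take $z=1$ and $\beta=t_*$, and define $\gamma,A_2,A_3$ by (13). Then $A_2<0$, and the right side of (12) lies in $(0,1)$. So the corresponding $e_i$ are real and distinct. Label them so that $e_2$ is the middle one and $e_3$ is the farthest from it. Then $1<\kappa\le2$, so $\kappa=\rho_*$. With $k=e_3-e_2$, the normal form gives cubics $u,v$ with contact $7$. Rescale $x$ so that $u'(0)=1$.

Since $\rho>\rho_*$, we can choose $a<p_1<p_2<b$ with $(1-p_1)/(1-p_2)=\rho_*$. Set $u(0)=\operatorname{logit}p_1$, $v(0)=\operatorname{logit}p_2$ and $e^\delta=p_2/p_1$. Then $e^{w(0)}=\rho_*$, and (4) gives $T_\delta\circ u=v+O(x^7)$.

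At $u(0)$ we have $T_\delta'=\rho_*\in(1,2)$ and $T_\delta''=\rho_*(\rho_*-1)\ne0$. Lemma C.1 with $F=T_\delta$ and $N=7$ therefore gives two splines in $\mathcal G$. Pair them with the true rates $1/p_1$ and $1/p_2$. The log reported means differ by $O(\theta^7K^{-5})$, while the true rates differ by a constant. The two-point argument of Appendix C gives $\mathcal R\ge c$ whenever $n\le cK^{10}\theta^{-14}$. ∎
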